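\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Dimension-Free Approximation of Continuous Functionals on Compact Subsets of $H^n$: Counting Linear Measurements and Scalar Nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the number of terms needed to approximate a functional on a compact subset $K$ of a Hilbert space by a sum of scalar nonlinearities of linear measurements. For every compact $K$, a number of terms polynomial in the $\eps$-packing number gives uniform error $C\omega(\eps)$, where $\omega$ is a modulus of continuity of the functional. For convex $K$, the governing quantity is the number $T$ of tubes of radius $\eps$ needed to cover $K$. For every $\eta\in(0,1]$, $T^{1+\eta}$ terms give error $C\eta^{-2}\omega(\eps)$. With fewer than $T$ terms the worst-case error is at least $c\,\omega(\eps)$, even if the measurements and the continuous nonlinearities are chosen freely for each functional. All constants are absolute.
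\end{abstract}

\noindent\textbf{Keywords:} universal approximation; ridge functions; Hilbert spaces; metric entropy; convex sets; lower bounds; operator learning

\section{Introduction}
In operator learning the input is a tuple $x=(x_1,\dots,x_n)$ of elements of a real Hilbert space $H$, and the admissible inputs form a compact set $K\subset H^n$. A basic model for a functional of such an input is the \emph{ridge sum}
\begin{equation}\label{ridge}
 g(x_1,\dots,x_n)=\sum_{j=1}^r\zeta_j\Bigl(\sum_{i=1}^n\varphi_{ji}(x_i)\Bigr),
 \qquad \varphi_{ji}\in H^*,\quad \zeta_j\in C(\R).
\end{equation}
Krylov and Penkin \cite[Theorem~1]{KP} show that these sums are dense in $C(K)$. Their theorem gives no bound on $r$. Its proof passes to a subspace whose dimension may be as large as a covering number of $K$. Applying finite-dimensional estimates in that subspace leads to a value of $r$ exponential in the covering number.

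We show that a fixed power of the covering number is enough, with no assumption on $K$ other than compactness. For convex $K$ we identify the right geometric quantity and the right exponent: the worst-case error of $r$ terms is governed by how closely $K$ can be approximated by a union of $r$ straight lines. On the Euclidean ball in $\R^d$ this gives the known rate $r^{-1/(d-1)}$ for Lipschitz functions \cite{Mai,GMMR,GSSV}. Our estimates hold for all compact convex sets, including infinite-dimensional ones.

The upper bounds use random linear maps into a torus, from which the input can be approximately decoded. The lower bound is proved on a polytope with few vertices inside $K$, where arbitrary nonlinearities can be replaced by polynomials. Appendix~\ref{app} treats Banach-valued maps.

\section{Main result}
Let $X=H^n$ with the product Hilbert norm, let $B$ be its closed unit ball, and let $B(x,\rho)=x+\rho B$. By the Riesz theorem, \eqref{ridge} is the same as $g(x)=\sum_{j\le r}\zeta_j(\ip{a_j}{x})$ with \emph{directions} $a_j\in X$.

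A \emph{modulus} is a continuous, nondecreasing, subadditive function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It satisfies $\omega(\rho)\le(1+\rho/t)\omega(t)$ for $t>0$. Let $C_\omega(K)$ consist of the functions $f\colon K\to\R$ with $|f(x)-f(x')|\le\omega(\|x-x'\|)$. Every $f\in C(K)$ belongs to such a class: take the least concave majorant of its modulus of continuity. For integers $r\ge1$ put
\[
 E_r(K,\omega)=\sup_{f\in C_\omega(K)}\ \inf_{g\text{ of the form }\eqref{ridge}}\ \sup_{x\in K}|f(x)-g(x)|.
\]

A set is \emph{$t$-separated} if its distinct points are at distance greater than $t$. Let $M(K,t)$ be the largest size of a $t$-separated subset of $K$. It lies between the covering numbers at radii $t$ and $t/2$. The \emph{tube number} $T(K,\eps)$ is the least number of straight lines whose closed $\eps$-neighborhoods cover $K$.

For convex $K$ we also use successive diameters. Put $K_0=K$. Given $K_{i-1}$, choose a longest segment in it, with length $b_i$ and unit direction $u_i$, and let $K_i$ be the orthogonal projection of $K_{i-1}$ onto $u_i^\perp$. If $b_i=0$, take $u_i=0$. The vectors $u_i$ are orthogonal and $b_1\ge b_2\ge\cdots$. Write $N_i(t)=\max\{1,\lceil b_i/t\rceil\}$.

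\begin{theorem}[Number of terms on a compact set]\label{main}
There are absolute constants $C,c,\kappa>0$ with the following property. Let $K\subset H^n$ be nonempty and compact, let $\omega$ be a modulus, let $\eps>0$, and put $T=T(K,\eps)$.
\begin{enumerate}
\item[(a)] If $r\ge M(K,\eps)^\kappa$, then $E_r(K,\omega)\le C\omega(\eps)$.
\item[(b)] If $K$ is convex, $0<\eta\le1$ and $r\ge T^{1+\eta}$, then $E_r(K,\omega)\le C\eta^{-2}\omega(\eps)$. More precisely, for convex $K$ and every integer $k\ge1$,
\begin{equation}\label{refined}
 r\ge T\cdot\min\bigl\{\lfloor T^{1/k}\rfloor,\,N_{k+1}(\eps)\bigr\}^{\kappa}
 \quad\Longrightarrow\quad E_r(K,\omega)\le Ck^2\omega(\eps).
\end{equation}
\item[(c)] If $K$ is convex and $r<T$, then $E_r(K,\omega)\ge c\,\omega(\eps)$.
\end{enumerate}
In (a) and (b), the directions do not depend on $f$ or $\omega$, and the approximant depends linearly on $f$.
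\end{theorem}

Convexity cannot be dropped from (c), since on a finite set a single ridge function interpolates any data.

\begin{proof}
Steps 1--4 prove (a). Steps 5 and 6 collect the geometry of convex sets. Steps 7 and 8 prove (b), and Steps 9--12 prove (c). The letter $C$ denotes absolute constants.

\medskip\noindent\textbf{Step 1 (a trigonometric partition of unity).}
Steps 1--3 establish the following statement, in which $C_1,L\ge1$ are absolute.

\smallskip\noindent\emph{Claim. Let $A\subset X$ be compact, let $S\subset A$ be finite with $A\subset S+B$, and let $\Lambda\ge2$. Assume that
\begin{itemize}
\item $\log|S|\le\Lambda$, and $|S\cap B(x,2^j)|\le\Lambda^j$ for all $x\in A$ and integers $j\ge1$;
\item $A$ lies within distance $1$ of an affine subspace of dimension at most $\Lambda$.
\end{itemize}
Then there are a set $\Xi\subset\Lambda^{C_1}B$ with $|\Xi|\le\Lambda^{C_1}|S|$ and functions $p_s(x)=\sum_{\xi\in\Xi}c_{s\xi}e^{i\ip{\xi}{x}}$, $s\in S$, such that $p_s\ge0$ and $\sum_sp_s=1$ on $X$, and}
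\begin{equation}\label{local}
 \sum_{s:\ \|s-x\|>L}p_s(x)\le1/\Lambda\qquad(x\in A).
\end{equation}

Replacing $\Lambda$ by a fixed power, we may assume that it exceeds any given absolute constant. Let $d=\lceil4\log_2\Lambda\rceil$. For an integer $q$ chosen in Step 2, write $|y|_q=\operatorname{dist}(y,q\mathbb Z)$ and
\[
 \mathbf e(y)=q^{-1/2}\bigl(e^{2\pi ily/q}\bigr)_{l=0}^{q-1},\qquad
 w_m(y)=|\ip{\mathbf e(y)}{\mathbf e(m)}|^2\quad(0\le m<q).
\]
The $w_m$ are shifted Fej\'er kernels. The vectors $\mathbf e(m)$ form an orthonormal basis of $\mathbb C^q$, and $\|\mathbf e(y)\|=1$, $\|\mathbf e'(y)\|\le2\pi$. Hence $\sum_mw_m=1$ and $\sum_m|w_m'|\le4\pi$. Summing a geometric series gives $w_m(y)\le(2|y-m|_q)^{-2}$. So, with $C_0\ge1$ absolute,
\begin{equation}\label{moment}
 \sum_mw_m(y)(1+|y-m|_q)^{1/2}\le C_0\qquad(y\in\R).
\end{equation}

For $v\in\R^d$ put $\Phi(v)=\prod_i(1+|v_i|_q)$. This function is even, and $\Phi(v+v')\le\Phi(v)\Phi(v')$. Given $a_1,\dots,a_d\in X$, let $Gx=(\ip{a_i}{x})_{i\le d}$. For $m\in\{0,\dots,q-1\}^d$, let $s(m)$ minimize $\Phi(Gs-m)$ over $S$, with ties broken in a fixed order. Define
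\[
 W_m(x)=\prod_{i=1}^dw_{m_i}(\ip{a_i}{x}),\qquad p_s^G=\sum_{m:\ s(m)=s}W_m .
\]
The $p_s^G$ are nonnegative and sum to $1$. Their frequencies lie among the at most $(2q)^d$ vectors $\frac{2\pi}{q}\sum_il_ia_i$ with integers $|l_i|<q$. Moreover,
\begin{equation}\label{lip}
 \sum_s|p^G_s(x)-p^G_s(x')|\le4\pi\sum_i|\ip{a_i}{x-x'}|.
\end{equation}

\medskip\noindent\textbf{Step 2 (decoding at one point).}
Let $F$ be the linear space parallel to the affine subspace in the Claim, and let $\Pi$ be the orthogonal projector onto $F$. Then
\begin{equation}\label{flat}
 \|x-x'\|\le\|\Pi(x-x')\|+2\qquad(x,x'\in A).
\end{equation}
Let the $a_i$ be independent standard Gaussian vectors in $F$. Fix $x\in A$ and $s_0\in S$ with $\|x-s_0\|\le1$. Given $G$, draw $m$ with probabilities $W_m(x)$. By the minimality of $s(m)$,
\[
 \Phi(G(s(m)-x))\le\Phi(Gs_0-m)\,\Phi(Gx-m)\le\Phi(G(s_0-x))\,\Phi(Gx-m)^2=:Z.
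\]
By \eqref{moment} and independence, $\mathbb EZ^{1/4}\le(2C_0)^d$. With $\beta=(4C_0)^4$, Markov's inequality gives $\mathbb P(Z>\beta^d)\le2^{-d}$.

Now let $s\in S$ and $\rho=\|s-x\|\ge4$. By \eqref{flat}, $\ip{a_i}{s-x}$ is Gaussian with standard deviation at least $\rho/2$. The $q$-periodization of a unimodal density is bounded by its maximum plus $1/q$, so here it is at most $1/\rho+1/q$. Therefore $\mathbb E\,\Phi(G(s-x))^{-2}\le(2/\rho+2/q)^d$, and
\[
 \mathbb P\bigl(\Phi(G(s-x))\le\beta^d\bigr)\le(4\beta^2/q)^d+(4\beta^2/\rho)^d .
\]
Take $q=\lceil8\beta^2|S|^{1/d}\rceil$, and fix an absolute $j_0\ge2$ with $\sum_{j>j_0}8\beta^22^{-3j/4}\le1/2$. At most $\Lambda^j\le2^{jd/4}$ points of $S$ satisfy $2^{j-1}<\rho\le2^j$. The sum of the last bound over all $s$ with $\rho>2^{j_0}$ is thus at most
\[
 2^{-d}+\sum_{j>j_0}\bigl(8\beta^22^{-3j/4}\bigr)^d\le2\cdot2^{-d}.
\]
It follows that
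\begin{equation}\label{onepoint}
 \mathbb E\sum_{s:\ \|s-x\|>2^{j_0}}p_s^G(x)=\mathbb P\bigl(\|s(m)-x\|>2^{j_0}\bigr)\le3\cdot2^{-d}\le\frac1{3\Lambda}.
\end{equation}

\medskip\noindent\textbf{Step 3 (decoding at all points).}
Let $p_s$ be the average of $p_s^G$ over $J=\lceil\Lambda^4\rceil$ independent copies of $G$. With probability at least $3/4$, all the Gaussian vectors have norm at most $(4Jd\Lambda)^{1/2}\le\Lambda^3$.

By volume comparison, there is $A_0\subset A$ with $|A_0|\le|S|(3\Lambda^6)^\Lambda$ such that $\Pi A_0$ is a $\Lambda^{-6}$-net of $\Pi A$. By \eqref{onepoint} and Hoeffding's inequality, the bounds
\[
 \sum_{s:\ \|s-x'\|>2^{j_0}}p_s(x')\le\frac2{3\Lambda}\qquad(x'\in A_0)
\]
all hold, except with probability at most $|A_0|e^{-2\Lambda^2/9}\le1/4$. Fix an outcome with both properties.

For $x\in A$ choose $x'\in A_0$ with $\|\Pi(x-x')\|\le\Lambda^{-6}$. Then $\|x-x'\|\le3$ by \eqref{flat}, and $\sum_s|p_s(x)-p_s(x')|\le4\pi d\Lambda^{-3}\le1/(3\Lambda)$ by \eqref{lip}. This proves \eqref{local} with $L=2^{j_0}+3$. There are at most $J(2q)^d\le J(18\beta^2)^d|S|$ frequencies, each of norm at most $2\pi d\Lambda^3$. The Claim follows.

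\medskip\noindent\textbf{Step 4 (proof of (a)).}
Rescale so that $\eps=1$, and let $S\subset K$ be $1$-separated of size $N=M(K,1)$. If $N=1$, a constant suffices. Let $N\ge2$. We first remove the large-scale variation of $f$ with one ridge function.

With positive probability, a standard Gaussian vector $a$ in $\operatorname{span}S$ satisfies $\|a\|\le2\sqrt N$ and $|\ip a{s-s'}|\ge N^{-2}\|s-s'\|$ for all $s,s'\in S$. Indeed, the two failure probabilities are at most $1/4$ and $1/2$. So there is a unit vector $u$ with $\|s-s'\|\le2N^3|\ip u{s-s'}|$ on $S$.

Each component of $\bigcup_{s\in S}[\ip us-L,\ip us+L]$ has length at most $2LN$. For each component choose $s^*\in S$ with $\ip u{s^*}$ in it, and set $\zeta_0=f(s^*)$ there. Extend $\zeta_0$ linearly across the gaps and by constants on the two outer rays. Put $h=f-\zeta_0(\ip u\cdot)$.

For $s\in S$ we have $|h(s)|\le\omega(4LN^4)$. If $x\in K$, $s\in S$ and $\|x-s\|\le L$, then $\ip ux$ and $\ip us$ lie in one component, so $|h(x)-h(s)|\le\omega(L)$. In particular, $|h|\le CN^4\omega(1)$ on $K$. Apply the Claim with $A=K$, the affine hull of $S$, and $\Lambda=N^4$. The function $g=\zeta_0(\ip u\cdot)+\sum_sh(s)p_s$ satisfies
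\[
 |f(x)-g(x)|\le\sum_sp_s(x)|h(x)-h(s)|\le\omega(L)+2N^{-4}\sup_K|h|\le C\omega(1).
\]
Taking real parts, each frequency contributes one ridge function. Hence $g$ has at most $1+N^{4C_1+1}$ terms, which proves (a).

\medskip\noindent\textbf{Step 5 (packing numbers of convex sets).}
Let $A$ be nonempty, compact and convex. Let $\lambda(A,t)$ be the largest size of a $(t/2)$-separated subset of $A$ with diameter at most $4t$. Contracting $A$ towards one of its points shows that $\lambda(A,t)$ is nonincreasing in $t$. We need four facts, for $t>0$ and integers $j\ge0$.
\begin{enumerate}
\item[(G1)] A $t$-separated subset of $A$ with diameter at most $4^jt$ has at most $\lambda(A,t)^j$ points. In particular, $M(A,t)\le\lambda(A,t)^2M(A,8t)$.
\item[(G2)] $M(A,20^{-j}t)\ge\lambda(A,t)^jM(A,t)$.
\item[(G3)] $M(A-A,3200t)\le M(A,t)$.
\item[(G4)] There are $V$ points of $A$ whose convex hull $P$ satisfies $A-A\subset2(P-P)+5tB$ and $V\le\lambda(P,t)^2$.
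\end{enumerate}

For (G1), a subset of $A$ of diameter at most $4t'$ is covered by $\lambda(A,t')$ balls of radius $t'/2$. It therefore splits into that many sets of diameter at most $t'$. Apply this for $t'=4^{j-1}t,\dots,t$. For the second assertion, cover $A$ by $M(A,8t)$ balls of radius $8t$.

For (G2), let $S\subset A$ be $t$-separated of maximum size. Let $S'\subset A$ be $(t/10)$-separated, of diameter at most $4t/5$ and of size $\lambda(A,t/5)\ge\lambda(A,t)$. The $|S||S'|$ midpoints $(s+s')/2$ lie in $A$ and are $(t/20)$-separated. Now iterate.

For (G3), partition $A+A=2A$ into at most $M(A,t)$ cells of diameter at most $4t$. Take $8t$-separated sets $Z\subset A-A$ and $S\subset A$, and write each $z\in Z$ as $z^+-z^-$ with $z^\pm\in A$. The cells containing $z^++s$ and $z^-+s$ determine first $z$ and then $s\in S$. Thus $M(A-A,8t)M(A,8t)\le M(A,t)^2$. By (G1) and (G2),
\[
 M(A-A,8t)\le\lambda(A,t)^2M(A,t)\le M(A,t/400).
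\]

For (G4), put $U=\frac14(A-A)+\frac{5t}4B$. Choose a maximal family $z_1,\dots,z_V\in A$ with $z_i-z_j\notin U$ for $i\ne j$; it is finite by compactness. Its convex hull $P$ satisfies $A\subset P+U$, so
\[
 A-A\subset(P-P)+\tfrac12(A-A)+\tfrac{5t}2B.
\]
Comparing support functions gives the required inclusion. If $S\subset P$ is $8t$-separated, then the $V|S|$ points $(4z_i+s)/5$ lie in $P$ and are $t$-separated. Hence $VM(P,8t)\le M(P,t)$, and (G1) for $P$ gives $V\le\lambda(P,t)^2$.

\medskip\noindent\textbf{Step 6 (diameters and tubes).}
From now on $K$ is convex, and we translate it so that $0\in K$. For $0\le j\le k$,
\begin{equation}\label{product}
 M\Bigl(K_j,\frac t{k-j+1}\Bigr)\ge M(K_k,t)\prod_{i=j+1}^kN_i(t).
\end{equation}
To see this, take a $t$-separated family of $N_i(t)$ points on the chosen segment of $K_{i-1}$, for $i=j+1,\dots,k$. As a last family, take a largest $t$-separated subset of $K_k$. Lift all these points to $K_j$, and form the averages of one point from each family. Given two different choices, find the last family in which they differ, and apply the projection from $K_j$ onto the set where that family was chosen. This projection annihilates the differences coming from earlier families. So the averages are more than $t/(k-j+1)$ apart.

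If two points at distance greater than $4\eps$ lie within $\eps$ of one line, their projections onto that line are more than $3\eps$ apart. Hence
\begin{equation}\label{MT}
 M(K,4\eps)\le T\,N_1(3\eps)\le3T\,N_1(8\eps).
\end{equation}
Combine this with \eqref{product} for $j=0$, $k=1$, $t=8\eps$. In the other direction, use the lines parallel to $u_1$ through a largest $\eps$-separated subset of $K_1$. We obtain
\begin{equation}\label{tubes}
 \tfrac13M(K_1,8\eps)\le T\le M(K_1,\eps).
\end{equation}

\medskip\noindent\textbf{Step 7 (polynomial weights).}
Fix $k\ge1$ and $t>0$. Write $x\in K$ as $x=\sum_{i\le k}y_iu_i+y$, where $y_i=\ip{u_i}x$ and $y\in K_k$. The coordinate $y_i$ ranges over an interval $I_i$ of length $b_i$.

Jackson's construction \cite[Chapter~7]{DL} gives a positive linear operator $\mathcal J$ from $C(I_i)$ to the polynomials of degree less than $N_i(t)$, with $\mathcal J1=1$ and $\mathcal J(|\cdot-y_i|)(y_i)\le Cb_i/N_i(t)$. Apply it to the hat functions of a grid in $I_i$ with mesh at most $t$. This yields polynomials $q_{i,z}$ of degree less than $N_i(t)$, indexed by the grid points, such that on $I_i$
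\begin{equation}\label{jackson}
 q_{i,z}\ge0,\qquad\sum_zq_{i,z}=1,\qquad\sum_zq_{i,z}(y_i)|y_i-z|\le Ct.
\end{equation}

For the remaining variable $y$, put $N=N_{k+1}(t)$, $\lambda=\lambda(K_k,t/5)$ and $\Lambda=2N\lambda^2$. Let $S\subset K_k$ be $t$-separated of maximum size. By (G4), $K_k$ lies within $t$ of an affine subspace of dimension at most $\lambda^2$. By (G1), $|S\cap B(y,2^jt)|\le\lambda^j$ for $j\ge1$. Since $\operatorname{diam}K_k\le Nt$, this also gives $\log|S|\le N\log\lambda\le\Lambda$. So the Claim applies to $K_k/t$. After rescaling, it gives weights $p_s$ and frequencies $\Xi$ with
\[
 \sum_sp_s(y)\|y-s\|\le(L+1)t,\qquad|\ip\xi y|\le\Lambda^{C_1+1}\qquad(y\in K_k,\ \xi\in\Xi).
\]

The Fourier coefficients are mean values, so $|c_{s\xi}|\le1$. Also, $\sum_sc_{s\xi}$ equals $1$ for $\xi=0$ and $0$ otherwise. Replace each exponential by its Taylor polynomial of degree $\ell-1$, where $\ell=\lceil8\Lambda^{C_1+1}\rceil$, and take real parts. The resulting polynomials $\tilde p_s$ still sum to $1$, and on $K_k$
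\[
 \sum_s|p_s-\tilde p_s|\le|S||\Xi|e^{-\ell}\le\Lambda^{C_1}e^{2\Lambda-\ell}\le1/\Lambda.
\]
Consequently $\sum_s|\tilde p_s(y)|(t+\|y-s\|)\le(L+3)t$.

For $z=\sum_iz_iu_i+s$, with grid points $z_i$ and $s\in S$, put $\psi_z(x)=\tilde p_s(y)\prod_iq_{i,z_i}(y_i)$. By \eqref{jackson} and the triangle inequality,
\begin{equation}\label{weights}
 \sum_z\psi_z(x)=1,\qquad\sum_z|\psi_z(x)|\,(t+\|x-z\|)\le Ckt\qquad(x\in K).
\end{equation}

\medskip\noindent\textbf{Step 8 (proof of (b)).}
Every $\psi_z$ is a linear combination of monomials
\[
 y_1^{\alpha_1}y_2^{\alpha_2}\cdots y_k^{\alpha_k}\ip\xi y^{\alpha_0},\qquad
 \xi\in\Xi,\quad\alpha_0<\ell,\quad\alpha_i<N_i(t).
\]
Choose a polynomial $\zeta$ whose derivative of order $\alpha_0+\alpha_2+\dots+\alpha_k$ is $y_1^{\alpha_1}$. The monomial is then the mixed derivative of order $(\alpha_0,\alpha_2,\dots,\alpha_k)$, at $\theta=0$, of
\[
 \zeta\bigl(y_1+\theta_0\ip\xi y+\theta_2y_2+\dots+\theta_ky_k\bigr).
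\]
For fixed $\theta$ this is a ridge function of $x$. The forward difference quotients with step $\delta$ converge to the monomial uniformly on $K$ as $\delta\to0$. They use only $\theta_0/\delta\in\{0,\dots,\ell-1\}$ and $\theta_i/\delta\in\{0,\dots,N_i(t)-1\}$. Thus all the $\psi_z$ can be approximated arbitrarily well with one common set of at most
\[
 r_0=\ell\,|\Xi|\prod_{i=2}^kN_i(t)\le(2N\lambda^2)^{\kappa_0}M(K_k,t)\prod_{i=2}^kN_i(t)
\]
directions, where $\kappa_0$ is an absolute integer. The coordinate $y_1$ contributes no factor to this count.

Let $\tilde\psi_z$ be these approximants for a small $\delta$, with the defect $1-\sum_z\tilde\psi_z$ added to one of them. They satisfy \eqref{weights} with a larger absolute constant. Let $\pi$ be the nearest-point map onto $K$, which is $1$-Lipschitz. Then $g=\sum_zf(\pi z)\tilde\psi_z$ is a ridge sum with at most $r_0$ terms, and
\begin{equation}\label{err}
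 |f(x)-g(x)|\le\sum_z|\tilde\psi_z(x)|\,\omega(\|x-z\|)\le Ck\,\omega(t).
\end{equation}

Now take $t=40\cdot20^{3\kappa_0+2}k\eps$, so that the right side of \eqref{err} is at most $Ck^2\omega(\eps)$. If $b_2\le t$, the single ridge function $f(\pi(\ip{u_1}xu_1))$ has error at most $\omega(t)$, and we are done. Otherwise $\lambda(K_1,\cdot)\ge2$ at all scales up to $t$. Put $t'=20^{-2\kappa_0}t/5$. By (G2) for $K_k$ and \eqref{product},
\[
 r_0\le(2N)^{\kappa_0}M(K_k,t')\prod_{i=2}^kN_i(t')\le(2N)^{\kappa_0}M(K_1,t'/k).
\]
Since $20^{-\kappa_0-2}t'/k=8\eps$, (G2) for $K_1$ and \eqref{tubes} give
\[
 2^{\kappa_0+2}M(K_1,t'/k)\le M(K_1,8\eps)\le3T.
\]
Hence $r_0\le N^{\kappa_0}T$. Clearly $N\le N_{k+1}(\eps)$. By \eqref{product} again,
\[
 N^k\le\prod_{i=2}^{k+1}N_i(t)\le M\bigl(K_1,t/(k+1)\bigr)\le M(K_1,t'/k)\le T.
\]
This proves \eqref{refined} for any $\kappa\ge\kappa_0$. The first assertion of (b) follows with $k=\lceil\kappa/\eta\rceil$.

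\medskip\noindent\textbf{Step 9 (a polytope with many separated points).}
Assume $1\le r<T$. By \eqref{tubes}, $M(K_1,\eps)>r$. Apply (G4) to $K_1$ at scale $\eps/20$, obtaining $V$ points with convex hull $P\subset K_1$. A translate of $K_1$ lies in $2(P-P)+\frac\eps4B$, so $M(P-P,\eps/4)>r$. By (G3), $M(P,\eps/12800)>r$. In particular, $V\ge2$.

Let $\nu$ be a large absolute integer, fixed in Step 12, and now put $t=400^{-\nu}\eps/12800$. Since $\lambda(P,\eps/12800)^2\ge V$, (G2) gives $M(P,t)\ge V^\nu r$.

Lift the $V$ points to $K$ and add the endpoints of the chosen longest segment of $K$. This gives points $z_1,\dots,z_v$, where $v=V+2\le2V$. Let $\widehat P\subset K$ be their convex hull, and put $R=N_1(t)$. Apply \eqref{product} to $\widehat P$, with the same longest segment. Since the projection of $\widehat P$ contains $P$, we find $(t/2)$-separated points
\begin{equation}\label{many}
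 x^{(1)},\dots,x^{(m)}\in\widehat P,\qquad m\ge V^\nu rR.
\end{equation}

\medskip\noindent\textbf{Step 10 (test functions and test measures).}
Put $\rho=t/8$ and $h=\omega(\rho)$. For $\sigma\in\{-1,1\}^m$ define
\[
 f_\sigma(x)=\frac12\sum_{l=1}^m\sigma_l\,\omega\bigl((2\rho-\|x-x^{(l)}\|)_+\bigr).
\]
The summands have disjoint supports, so subadditivity gives $f_\sigma\in C_\omega(K)$. Also $|f_\sigma|\le h$, and $\sigma_lf_\sigma\ge h/2$ on $B(x^{(l)},\rho)$.

Let $\Delta=\{\theta\in\R^v:\theta_i\ge0,\ \sum_i\theta_i=1\}$. Let $\mu$ be the image of the uniform probability measure on $\Delta$ under $x(\theta)=\sum_i\theta_iz_i$. Contracting $\Delta$ towards a preimage of $x^{(l)}$ gives
\begin{equation}\label{doubling}
 \mu(B(x^{(l)},2\delta))\le2^v\mu(B(x^{(l)},\delta))\qquad(\delta>0).
\end{equation}
In particular, these balls have positive measure.

For the odd integer $q=1024R+1$, the function $U(y)=\bigl(\sin(q\arcsin y)/(qy)\bigr)^2$ is an even polynomial of degree $2q-2$. It satisfies $U(y)\ge1/4$ for $|y|\le1/q$, and $0\le U(y)\le(qy)^{-2}$ for $|y|\le1$. Let $\mu_l$ be the probability measure proportional to $U(\|x-x^{(l)}\|/b_1)^v\,d\mu(x)$. In the variable $\theta$, its density is a polynomial of degree at most $s=2048vR$.

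By \eqref{doubling}, the shell $2^jb_1/q<\|x-x^{(l)}\|\le2^{j+1}b_1/q$ has $\mu_l$-measure at most $4^v4^{-jv}2^{(j+1)v}=(8/2^j)^v$. Since $2^7b_1/q\le\rho$, summing over $j\ge7$ gives $\mu_l(B(x^{(l)},\rho))\ge7/8$. Therefore
\[
 \sigma_l\int f_\sigma\,d\mu_l\ge\frac78\cdot\frac h2-\frac h8=\frac{5h}{16}.
\]
Suppose, for a contradiction, that $E_r(K,\omega)<h/4$. Then for every $\sigma$ there is a ridge sum $g$ with $r$ terms such that
\begin{equation}\label{signs}
 \sigma_l\int g\,d\mu_l>0\qquad(1\le l\le m).
\end{equation}

\medskip\noindent\textbf{Step 11 (replacing the nonlinearities by polynomials).}
Consider one term $\zeta(\ip ax)$. On $\Delta$ it equals $\zeta(\alpha\cdot\theta)$, where $\alpha_i=\ip a{z_i}$. Let $Z$ be an antiderivative of $\zeta$ of order $s+v-1$. For a multi-index $\beta$ with $|\beta|=s$, the Hermite--Genocchi formula \cite{dB} states that
\[
 \int_\Delta\zeta(\alpha\cdot\theta)\,\frac{\theta^\beta}{\beta!}\,d\theta_1\cdots d\theta_{v-1}
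\]
is the divided difference of $Z$ at the nodes $\alpha_i$, each repeated $\beta_i+1$ times. It depends only on the numbers $Z^{(j)}(\alpha_i)$ with $j<s+v$, also when some $\alpha_i$ coincide. By Hermite interpolation, a polynomial of degree less than $D=v(s+v)$ has the same data.

The monomials $\theta^\beta$ with $|\beta|=s$ span the polynomials of degree at most $s$ on $\Delta$. Hence $\zeta$ can be replaced by a polynomial of degree less than $D$ without changing any of the integrals against the $\mu_l$. Doing this for all $r$ terms gives
\[
 \int g\,d\mu_l=\Psi_l(\boldsymbol\alpha,\gamma),\qquad\boldsymbol\alpha\in\R^{rv},\quad\gamma\in\R^{rD},
\]
where $\gamma$ lists the polynomial coefficients. Each $\Psi_l$ is a polynomial independent of $g$. It has degree less than $D$ in $\boldsymbol\alpha$ and is linear and homogeneous in $\gamma$.

\medskip\noindent\textbf{Step 12 (proof of (c)).}
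We use Warren's theorem \cite{War}: for $w$ real polynomials of degree at most $d$ in $p\le w$ variables, the set where none of them vanishes has at most $(C_Wdw/p)^p$ connected components, with $C_W$ absolute. Here $p=r(D+v)\le2050v^2rR$. By \eqref{many}, $m\ge p$ once $\nu$ is large.

A direct application would lose a factor $\log D$, which the following substitution avoids. Let $Q(y)=\prod_{i=1}^D(y-i)$. The zeros of $Q'$ split $\R$ into $D$ open intervals, and $Q$ maps each of them onto a neighborhood of $0$. Substitute $\gamma_i=Q(y_i)$ in the $\Psi_l$, and adjoin the $rD$ polynomials $Q'(y_i)$. We obtain $m+rD\le2m$ polynomials of degree at most $2D$ in $p$ variables.

By homogeneity, every sign pattern in \eqref{signs} is attained with $\gamma$ arbitrarily small. It is therefore attained for each of the $D^{rD}$ ways of assigning intervals to the $y_i$. Different patterns or different assignments give different components. Thus
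\[
 2^mD^{rD}\le(4C_WDm/p)^p,\qquad\text{that is,}\qquad2^m\le D^{rv}(4C_Wm/p)^p.
\]
Since $D^{rv}\le2^{Drv}\le2^{vp}$, we get $2^{m/p}\le2^v\cdot4C_Wm/p$. Hence $m/p\le Cv$, with $C$ independent of $\nu$. By \eqref{many}, $V^\nu\le2050\,Cv^3\le16400\,CV^3$. As $V\ge2$, this is false for a sufficiently large absolute $\nu$. Therefore $E_r(K,\omega)\ge\omega(t/8)/4\ge c\,\omega(\eps)$.
\end{proof}

\section{Quantitative corollaries (lines and metric entropy)}
Let $\tau_r(K)=\inf\{\eps>0:T(K,\eps)\le r\}$. This is the error of best approximation of $K$ by a union of $r$ lines.

\begin{corollary}[Approximation by lines]\label{lines}
For every nonempty compact convex $K$, every modulus $\omega$ and every $r\ge1$,
\[
 c\,\omega(\tau_r(K))\le E_r(K,\omega)\le C\min\{\dim K,\ \log(2r)\}^2\,\omega(\tau_r(K)).
\]
\end{corollary}
\begin{proof}
The case of a single point is trivial. For the lower bound, let $\eps\uparrow\tau_r(K)$ in (c). For the upper bound, let $\eps\downarrow\tau_r(K)$ in \eqref{refined}. The minimum in \eqref{refined} equals $1$ both for $k=\lfloor\log_2r\rfloor+1$ and for $k=\dim K<\infty$.
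\end{proof}

\begin{corollary}[Polynomial entropy]\label{poly}
Let $\alpha>0$. If $K$ is compact and $\log M(K,\eps)=O(\eps^{-1/\alpha})$ as $\eps\to0$, then $E_r(K,\omega)=O(\omega((\log r)^{-\alpha}))$. If $K$ is also convex and $\log M(K,\eps)\asymp\eps^{-1/\alpha}$, then
\[
 E_r(K,\omega)\asymp\omega\bigl((\log r)^{-\alpha}\bigr)\qquad(r\to\infty).
\]
\end{corollary}
\begin{proof}
Apply (a) with $\eps$ a large multiple of $(\log r)^{-\alpha}$. Under the second hypothesis, \eqref{MT} gives $\log T(K,\eps)\gtrsim\eps^{-1/\alpha}$. So (c) applies with $\eps$ a small multiple of $(\log r)^{-\alpha}$.
\end{proof}

\section{Applications}
The following examples cover three regimes of entropy growth.

\subsection{Smooth and monotone inputs in $L^2$}
The unit ball of the Sobolev space $W_2^s((0,1)^d)$, viewed in $L^2$, has $\log M(K,\eps)\asymp\eps^{-d/s}$. The nondecreasing functions $(0,1)\to[0,1]$ form a compact convex subset of $L^2$ with $\log M(K,\eps)\asymp1/\eps$. Both estimates are classical; see \cite{BS}. Corollary~\ref{poly} gives the exact orders $\omega((\log r)^{-s/d})$ and $\omega(1/\log r)$, respectively.

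\subsection{Analytic inputs}
Let $\gamma>0$ and $K=\{x\in\ell^2:\sum_{j\ge1}e^{2\gamma j}x_j^2\le1\}$. Put $l=\log(1/\eps)$, $J=\lfloor l/\gamma\rfloor$ and $V_\eps=\prod_{j\le J}(e^{-\gamma j}/\eps)$. Volume comparison in the first $J$ coordinates gives $M(K,\eps)\ge V_\eps$ and $M(K,3\eps)\le3^JV_\eps$. By \eqref{MT} and $T\le M(K,\eps)$,
\[
 \log T(K,\eps)=\frac{l^2}{2\gamma}+O(l).
\]
The extra factor in \eqref{refined} with $k=1$ is at most $N_2(\eps)^\kappa=e^{O(l)}$. Together with (c), this yields
\[
 E_r(K,\omega)\asymp_\gamma\omega\Bigl(e^{-\sqrt{2\gamma\log r}}\Bigr).
\]
Knowing $r$ only up to a power would leave the constant in the exponent undetermined.

\subsection{Convex bodies in $\R^d$}
Corollary~\ref{lines} determines $E_r(K,\omega)$ within a factor $Cd^2$ for every $r$ and every convex body in $\R^d$, however thin. For the unit ball with $d\ge2$, volume comparison and \eqref{tubes} give $\frac1{24}r^{-1/(d-1)}\le\tau_r\le3r^{-1/(d-1)}$. In particular, the lower bound $c\,r^{-1/(d-1)}$ for $1$-Lipschitz functions holds with $c$ independent of $d$.

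\paragraph{Remark on the literature.}
Density theorems for functionals go back to Chen and Chen \cite{CC}, and Ismailov \cite{Ism} treats locally convex spaces. On a ball of fixed dimension, the sharp rates for Sobolev classes are due to Maiorov \cite{Mai}, Gordon et al.\ \cite{GMMR} and Geuchen et al.\ \cite{GSSV}. They cover higher smoothness as well, with constants that depend on the dimension.

In infinite dimensions, Mhaskar and Hahm \cite{MH} obtained nearly matching bounds on smoothness classes, with a lower bound that assumes continuous parameter selection. Lanthaler and Stuart \cite{LS} prove lower bounds for ReLU networks, and Lanthaler \cite{Lan} for models encoded in bits. Liu and Shen \cite{LiuShen} relate network size to widths and entropy of compact sets. Their matching bounds concern deep ReLU networks and maps with fixed finite-dimensional factors. We are not aware of earlier versions of (a) for all compact sets, or of (b) and (c) for all compact convex sets.

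Several ideas in the proof are borrowed. Steps 1--3 are in the spirit of Gaussian locality-sensitive hashing \cite{DIIM}; random projections and hashing were applied to Lipschitz approximation in \cite{CLSW,BDPRW}. Adding separated sets at different scales is a device of \cite{AMS}. Facts (G3) and (G4) adapt Ruzsa's triangle inequality and covering lemma \cite{TV}. Differentiation in the weights follows \cite{Mha}. Reducing ridge sums to polynomial moments and counting signs is Maiorov's strategy \cite{Mai}, which we carry out on a polytope.

\section{Conclusion}
Ridge sums reach accuracy $C\omega(\eps)$ on any compact subset of $H^n$ with a number of terms polynomial in the packing number. On convex sets the required number lies between $T$ and $T^{1+\eta}$, up to factors in the accuracy that depend only on $\eta$.

Two questions remain open. We do not know whether (b) holds with $\eta=0$ and an absolute constant; Corollary~\ref{lines} gives this only up to a factor $\log^2(2r)$. We also have not determined the best exponent $\kappa$ in (a) for nonconvex sets.

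\appendix
\section{Banach-valued extension}\label{app}
The next statement is a quantitative form of \cite[Theorem~2]{KP}.

\begin{theorem}[Number of terms for $Y$-valued maps]
Let $K\subset H^n$ be nonempty and compact, let $Y$ be a Banach space, and let $f\colon K\to Y$ satisfy $\|f(x)-f(x')\|_Y\le\omega(\|x-x'\|)$ for a modulus $\omega$. For every $\eps>0$ there are $r\le M(K,\eps)^{\kappa'}$, vectors $y_j\in Y$, functionals $\varphi_{ji}\in H^*$ and functions $\zeta_j\in C(\R)$ with
\[
 \sup_{x\in K}\Bigl\|f(x)-\sum_{j=1}^ry_j\,\zeta_j\Bigl(\sum_{i=1}^n\varphi_{ji}(x_i)\Bigr)\Bigr\|_Y\le C\omega(\eps).
\]
The constants $C$ and $\kappa'$ are absolute, and only the $y_j$ depend on $f$.
\end{theorem}

\begin{proof}
Step 4 uses only linear combinations of values of $f$ and the triangle inequality, so its estimates hold in $Y$. The case $N=M(K,\eps)=1$ again needs one constant term. For $N\ge2$, the function $\zeta_0$ is a sum of at most $N$ fixed scalar functions multiplied by vectors $f(s^*)$. Each frequency contributes a sine and a cosine with coefficients in $Y$. The total number of terms is at most $N+2N^{4C_1+1}\le N^{4C_1+3}$.
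\end{proof}

\end{document}
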